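# Doubly Correlated Wishart Matrices With Lévy Noise: A Master Equation and a Criterion for Freeness

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the limiting eigenvalue distribution of $\sqrt{\mathbf C}\mathbf X\mathbf A\mathbf X^{\mathrm T}\sqrt{\mathbf C}$, where $\mathbf X$ has proportional dimensions and i.i.d. entries with a regularly varying tail of index $0<\alpha<2$. The positive semidefinite matrices $\mathbf C$ and $\mathbf A$ are independent of $\mathbf X$ and may have arbitrary eigenvectors. We assume that they have nontrivial limiting spectra after multiplication by diagonal matrices of independent positive $\alpha/2$-stable variables. The limit then solves one scalar equation, of the same product form as in the Gaussian case. For bounded nonrandom $\mathbf C$ and $\mathbf A$ with nontrivial limiting spectra, we prove that the prediction of free probability is correct if and only if both matrices satisfy an explicit delocalization condition. In the same setting, the free prediction bounds the limiting log-determinant from above, and the diagonal case bounds it from below. We apply the results to sector models, exponentially decaying auto-correlations and exponential weighting.

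## I. Introduction

### A. Correlated Returns With Heavy Tails

#### 1. The Gaussian Equation

Consider $N$ assets observed at $T$ times, in the thermodynamical limit $N,T\to\infty$, $N/T\to r\in(0,\infty)$. A standard model for the returns is $\sqrt{\mathbf C}\mathbf X\sqrt{\mathbf A}$. Here $\mathbf X$ is normalized white noise, $\mathbf C$ describes dependence between assets, and $\mathbf A$ describes dependence in time. The covariance estimator is

$$\mathbf c=\sqrt{\mathbf C}\,\mathbf X\mathbf A\mathbf X^{\mathrm T}\sqrt{\mathbf C}.\tag{1}$$

For Gaussian noise, Burda, Jarosz, Jurkiewicz, Nowak, Papp and Zahed [1] used the calculus of free random variables (FRV) to derive an equation for the moment generating function $M=M_{\mathbf c}(z)$:

$$z=rM\,N_{\mathbf A}(rM)\,N_{\mathbf C}(M).\tag{2}$$

Each $N$ is the functional inverse of the corresponding $M$. The value of (2) lies in its product form, which lets one divide out the noise and the temporal structure to recover the spectrum of $\mathbf C$. The authors of [1] regard Gaussianity as unrealistic, and they propose extending (2) to Lévy randomness and to longer products of matrices.

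#### 2. The Lévy Model

We study the linear model with independent heavy-tailed shocks, one of the models named in [1]. Let $x$ be a real random variable such that $\mathbb P(|x|>t)$ is regularly varying with index $-\alpha$, where $0<\alpha<2$. No symmetry is assumed. Put $\gamma=\alpha/2$ and choose $a_T$ so that

$$T\,\mathbb P(|x|>a_T)\to1/\Gamma(1-\gamma).$$

Throughout, $\mathbf X$ is an $N\times T$ matrix of independent copies of $x/a_T$. The matrices $\mathbf C$ and $\mathbf A$ are real and positive semidefinite.

Such noise is not rotationally invariant, so the eigenvectors of $\mathbf C$ and $\mathbf A$ matter. Moreover, the return matrix in general has neither independent rows nor independent columns.

### B. Earlier Work

Equation (2) was obtained diagrammatically in [2]. The corresponding limit theorem for finite variance is in [3], and [4] contains recent developments in that regime.

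The theory of Lévy matrices began with Cizeau and Bouchaud [5], who observed that the self-energy is a stable random variable. Ben Arous and Guionnet [6] made the limiting spectrum rigorous. Belinschi, Dembo and Guionnet [7] treated white sample covariance matrices and scale profiles, which in (1) correspond to diagonal $\mathbf C$ and $\mathbf A$. Rotationally invariant "free Lévy" matrices form a different ensemble [8]. For heavy-tailed linear processes, the largest eigenvalues were studied in [11].

The closest general result is due to Male [9]. He proved convergence for polynomials in heavy-tailed matrices and other matrices whose graph observables ("traffics") converge. He also showed that freeness can fail. His limit is described by a combinatorial expansion for truncated entries. The related theory of freeness over the diagonal [10] gives operator-valued equations. We know of no earlier scalar equation for (1) with general $\mathbf C$ and $\mathbf A$, and of no necessary and sufficient condition for the FRV answer to hold.

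Several ideas below are borrowed.

- Replacing interactions by random fields follows Franz and Leone [14]. The adaptive choice of the interpolation path follows Barbier, Macris and Miolane [15].
- The comparison with free convolution starts from the coherent potential approximation, whose link with freeness is known [16].
- Other delocalization conditions are known to be sufficient for freeness [12, 13].
- The lower bound in Theorem 2 rests on a rearrangement inequality of Lorentz [17].

### C. The Results

Let $\mathbf S$ be a diagonal matrix of independent positive $\gamma$-stable variables, and call $\widehat{\mathbf B}=\sqrt{\mathbf S}\mathbf B\sqrt{\mathbf S}$ the *dressed* version of $\mathbf B$. We prove that if $\widehat{\mathbf C}$ and $\widehat{\mathbf A}$ have nontrivial limiting spectra, then for $z<0$

$$-z=\left(\frac{-rM}{\Gamma(1+\gamma)}\right)^{1/\gamma}N_{\widehat{\mathbf A}}(rM)\,N_{\widehat{\mathbf C}}(M).\tag{3}$$

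Thus the product form of (2) survives the loss of freeness. The eigenvectors enter only through two probability distributions, one for each matrix.

The plan is the following.

- Subsection II A collects the tools.
- Subsection II B proves (3), together with a formula for the resolvent and a multiplication law for longer products.
- Subsection II C determines when the FRV calculation of [1] remains valid for Lévy noise and bounded nonrandom $\mathbf C,\mathbf A$.
- Section III treats examples, and Section IV concludes.

## II. The Doubly Correlated Lévy Ensemble

### A. The Tools in Brief

#### 1. Transforms

All laws are probability measures on $[0,\infty)$. The *spectral law* of a matrix is the empirical distribution of its eigenvalues. Convergence of random laws means weak convergence in probability. For $\mu\ne\delta_0$ and $u>0$, put

$$M_\mu(z)=\int\frac{\lambda\,d\mu}{z-\lambda},\qquad m_\mu(u)=\int\frac{u\lambda\,d\mu}{1+u\lambda},\qquad V_\mu(u)=\int\log(1+u\lambda)\,d\mu .$$

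Then $m_\mu(u)=-M_\mu(-1/u)$, and $uV_\mu'=m_\mu$ when $V_\mu$ is finite. The function $m_\mu$ increases strictly from $0$ to $1-\mu\{0\}$. On that range we use the positive version of the $N$-transform,

$$n_\mu(y)=1/m_\mu^{-1}(y)=-N_\mu(-y).$$

We use three standard facts.

**(F1)** The values of $m_\mu$ on any interval determine $\mu$. Laws converge if and only if their functions $m$ converge pointwise to a limit with $m(0+)=0$.

**(F2)** The free multiplicative convolution is defined for laws of unbounded support [18]. Its atom at zero is the larger of the two atoms, and

$$n_{\mu\boxtimes\mu'}(y)=\frac y{1-y}\,n_\mu(y)\,n_{\mu'}(y).\tag{4}$$

**(F3)** If $\|\mathbf O\|\le1$, a rank-$k$ change of a positive semidefinite $\mathbf B$ changes $\operatorname{Tr}\mathbf O(1+\mathbf B)^{-1}$ by at most $k$. Suppose $\mathbf B$ depends on $O(N)$ independent variables, each acting with bounded rank. By the Efron–Stein inequality, this trace divided by $N$ then has variance $O(1/N)$.

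The letters $L$ and $l$ denote positive constants independent of the dimensions.

#### 2. Stable Dressing

Let $S(p)$, $p\ge0$, be the pure-jump increasing Lévy process with $\mathbb E e^{-\lambda S(p)}=e^{-p\lambda^\gamma}$. Write $S=S(1)$ and let $\sigma$ be its law. Then $S(p)$ has the law of $p^{1/\gamma}S$. The Lévy measure $\nu$ satisfies

$$\nu(y,\infty)=\frac{y^{-\gamma}}{\Gamma(1-\gamma)},\qquad\int\log(1+yb)\,\nu(dy)=\kappa b^\gamma,\qquad\kappa=\Gamma(\gamma).\tag{5}$$

The symbols $\mathbf S$ and $\mathbf S(p)$ denote diagonal matrices of independent copies, independent of everything else. The *dressed law* of $\mathbf B$ is the spectral law of $\widehat{\mathbf B}$.

Let $\mathbf B\ne0$ be a nonrandom positive semidefinite $N\times N$ matrix, and put $\mathbf G=\sqrt{\mathbf B}(1+\sqrt{\mathbf B}\mathbf S(p)\sqrt{\mathbf B})^{-1}\sqrt{\mathbf B}$. A jump of size $y$ at site $i$ multiplies $\det(1+\mathbf S(p)\mathbf B)$ by $1+yG_{ii}$. The compensation formula for jumps and (5) give

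$$\frac d{dp}\,\mathbb E\log\det(1+\mathbf S(p)\mathbf B)=\kappa\sum_i\mathbb E\,G_{ii}^\gamma.\tag{6}$$

The right side is nonincreasing in $p$. The left side equals $Nm_\rho(u)/(\gamma u^\gamma)$, where $u=p^{1/\gamma}$ and $\rho$ is the mean dressed law.

Call a law $\rho\ne\delta_0$ *admissible* if $m_\rho(u)/u^\gamma$ is nonincreasing. We have shown that mean dressed laws are admissible. So are their mixtures, and their limits other than $\delta_0$.

If $\|\mathbf B\|\le K$, then $\widehat{\mathbf B}\le K\mathbf S$. The mean dressed laws are therefore tight, and $\log(1+u\lambda)$ is uniformly integrable under them. With (F3), this has two consequences:

- Dressed laws of bounded nonrandom matrices always converge along a subsequence.
- They converge if and only if $N^{-1}\mathbb E\log\det(1+u\mathbf S\mathbf B)$ converges for all $u$. The limit of the latter is $V_\rho(u)$, where $\rho$ is the limiting dressed law.

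#### 3. A Saddle Point in Two Variables

**Lemma 1.** *Let $\rho,\rho'$ be admissible and let $r,w>0$. The system*

$$r\,m_\rho(u)=m_{\rho'}(v)=\Gamma(1+\gamma)\,(uv/w)^\gamma\tag{7}$$

*has exactly one solution $u,v>0$, and it depends continuously on $(\rho,\rho',r)$. As $w$ runs over $(0,\infty)$, the value $m(w)=m_\rho(u)$ increases continuously from $0$ to*

$$m_{\max}=\min\{1-\rho\{0\},\ (1-\rho'\{0\})/r\}.$$

*Suppose also that $V_\rho,V_{\rho'}$ are finite, and define*

$$\phi(p)=rV_\rho(wp^{1/\gamma}),\qquad\psi(q)=V_{\rho'}(q^{1/\gamma}),\qquad\Phi(p,q)=\phi(p)+\psi(q)-\kappa pq .$$

*Put $p_*=(u/w)^\gamma$, $q_*=v^\gamma$ and $\Phi_*=\Phi(p_*,q_*)$. Then $\phi,\psi$ are concave, and:*

1. *$\Phi(p,q_*)\le\Phi_*$ and $\Phi(p_*,q)\le\Phi_*$ for all $p,q\ge0$;*
2. *$\Phi(p,q)\ge\Phi_*$ whenever $pq=p_*q_*$;*
3. *$\Phi_*=r\int_0^w m(w')\,dw'/w'$.*

*Proof.* In terms of $m$, the system reads

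$$\frac1w=\left(\frac{rm}{\Gamma(1+\gamma)}\right)^{1/\gamma}n_{\rho'}(rm)\,n_\rho(m).\tag{8}$$

Admissibility says that $m^{1/\gamma}n_\rho(m)$ is nonincreasing. The factor $n_{\rho'}(rm)$ decreases strictly from $+\infty$, and one of the two $n$'s vanishes at $m_{\max}$. So the right side of (8) decreases continuously and strictly from $+\infty$ to $0$. It also converges pointwise when $(\rho,\rho',r)$ converge. This proves the first part.

We have $p\phi'(p)=rm_\rho(wp^{1/\gamma})/\gamma$. Thus $\phi$ is concave in $p$ and convex in $\log p$, and the same holds for $\psi$. Since $\gamma\kappa=\Gamma(1+\gamma)$, equation (7) says that $(p_*,q_*)$ is a critical point of $\Phi$. Concavity gives (1), and convexity in the logarithms gives (2).

Finally, $\Phi_*=rV_\rho(u)+V_{\rho'}(v)-rm/\gamma$, which vanishes as $m\to0$. By (7), its differential is $rm\,(d\log u+d\log v-\gamma^{-1}d\log m)=rm\,d\log w$. This gives (3). ∎

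### B. The Master Equation

#### 1. The Estimator $\mathbf c$ for General $\mathbf C$ and $\mathbf A$ (the Main Result)

**Theorem 1.** *Let $\mathbf X$ be as in par. I A 2, with $N/T\to r\in(0,\infty)$. Let the pair $(\mathbf C,\mathbf A)$ be positive semidefinite, possibly random, and independent of $\mathbf X$. Assume that their dressed laws converge to nonrandom laws $\rho,\rho'\ne\delta_0$.*

*Then the spectral law of $\mathbf c$ converges to a nonrandom law $\mu_{\mathbf c}$. For every $z<0$, $M=M_{\mu_{\mathbf c}}(z)$ is the unique solution of (3) in $(-m_{\max},0)$, where $N_{\widehat{\mathbf C}}=N_\rho$ and $N_{\widehat{\mathbf A}}=N_{\rho'}$.*

*Moreover, let $w>0$, let $u$ solve (7), and let $\mathbf O$ be nonrandom and symmetric with $\|\mathbf O\|\le1$. Then, in probability,*

$$\frac1N\operatorname{Tr}\mathbf O(1+w\mathbf c)^{-1}-\frac1N\,\mathbb E_{\mathbf S}\operatorname{Tr}\mathbf O\big(1+u\sqrt{\mathbf C}\mathbf S\sqrt{\mathbf C}\big)^{-1}\to0.\tag{9}$$

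We add some comments.

- No bound on the norms is required, and no locality, stationarity or invariance. By (F1), the values at $z<0$ determine the whole law.
- Setting $\gamma=1$ formally gives $\mathbf S=1$, and (3) becomes (2).
- The equation settles the limiting inverse problem. Given the temporal structure, $\mu_{\mathbf c}$ determines $N_{\widehat{\mathbf C}}$ by division. Two sequences of matrices $\mathbf C$ thus give the same limiting sample spectrum exactly when their limiting dressed laws agree.
- Let $\mathfrak f$ be the positive free $\gamma$-stable law, for which $n_{\mathfrak f}(y)=(1-y)y^{-1/\gamma}$ [19]. By (4) and (8), $\mu_{\mathbf c}\boxtimes\mathfrak f$ is the Gaussian law (2) with dressed inputs, dilated by $r^{1/\gamma-1}\Gamma(1+\gamma)^{-1/\gamma}$.

The theorem follows from a formula for the log-determinant.

**Proposition 1.** *Fix $K$. Let $\mathbf C,\mathbf A$ be nonrandom, nonzero and of norm at most $K$. Form $\Phi_*$ from their mean dressed laws, with ratio $N/T$ and $w=1$. Then, uniformly in such $\mathbf C,\mathbf A$,*

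$$\frac1T\,\mathbb E\log\det(1+\mathbf c)=\Phi_*+o(1).\tag{10}$$

#### 2. A Derivation of (10)

We gradually delete the entries of $\mathbf X$ while growing stable fields on its rows and columns. The rate of deletion factorizes into a row term and a column term, and this makes the interpolation solvable.

**Step 1: Centering.** Let $\xi=x/a_T$, $b_T=\mathbb E[\xi;|\xi|\le1]$ and $\zeta=\xi-b_T$. We have $a_T=T^{1/\alpha+o(1)}$. Choosing $\epsilon\in(\gamma,\min(1,\alpha))$ gives

$$|b_T|\le\mathbb E|\xi|^{\epsilon}=o(T^{-1/2}).$$

Subtracting $b_T$ from all entries changes $\sqrt{\mathbf C}\mathbf X\sqrt{\mathbf A}$ by rank one. By interlacing of singular values, $\log\det(1+\mathbf c)$ changes by at most $\log(1+s_{\max}^2)$, where $s_{\max}$ is the larger of the two operator norms. The mean of this bound is $O(\log T)$, by Jensen's inequality and the moment of order $\epsilon$. We may therefore take the entries to be independent copies $\zeta_{ia}$ of $\zeta$.

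**Step 2: The interpolation.** Form $\mathbf X_s$ by keeping each entry independently with probability $s$ and setting it to zero otherwise. With $\boldsymbol\Sigma=\mathbf C\oplus\mathbf A$, define

$$\mathbf H=1+\sqrt{\boldsymbol\Sigma}\begin{pmatrix}\mathbf S(p)&\mathbf X_s\\-\mathbf X_s^{\mathrm T}&\mathbf S'(q)\end{pmatrix}\sqrt{\boldsymbol\Sigma},\qquad\mathbf G=\sqrt{\boldsymbol\Sigma}\,\mathbf H^{-1}\sqrt{\boldsymbol\Sigma},$$

and $F(s,p,q)=T^{-1}\mathbb E\log\det\mathbf H$. Indices $i$ refer to the first block and indices $a$ to the second.

The symmetric part of $\mathbf H$ is at least $1$. Hence $\det\mathbf H>0$, $\|\mathbf G\|\le K$, and the diagonal of $\mathbf G$ is nonnegative. Conjugation by $\operatorname{diag}(1,-1)$ transposes $\mathbf H$, so $G_{ai}=-G_{ia}$.

The value $F(1,0,0)$ is the left side of (10), and $F(0,p,q)=\phi(p)+\psi(q)$. Exactly as in (6),

$$\partial_pF=\kappa P,\qquad\partial_qF=\kappa Q,\qquad P=\frac1T\sum_i\mathbb EG_{ii}^\gamma,\qquad Q=\frac1T\sum_a\mathbb EG_{aa}^\gamma.\tag{11}$$

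In the next two steps we prove that

$$\partial_sF=\kappa PQ+o(1),\tag{12}$$

uniformly in $s\in[0,1]$, $p,q\ge0$, $\mathbf C$ and $\mathbf A$.

**Step 3: Inserting one entry.** Let $\mathbf G^{ia}$ be $\mathbf G$ with the entry $(i,a)$ of $\mathbf X_s$ set to zero. It is independent of $\zeta_{ia}$. Put $g=G^{ia}_{ia}$ and $b=G^{ia}_{ii}G^{ia}_{aa}$. By the determinant formula for a rank-two perturbation, inserting the value $\zeta$ increases $\log\det\mathbf H$ by

$$\ell_{ia}(\zeta)=\log\big[(1-\zeta g)^2+\zeta^2b\big].$$

Thus $\ell_{ia}(\zeta)\le2\log(1+2K|\zeta|)$. The same formula applies to removing the entry, and so

$$|\ell_{ia}(\zeta)|\le2\log(1+2K|\zeta|).\tag{13}$$

We have $\partial_sF=T^{-1}\sum_{i,a}\mathbb E\,\ell_{ia}(\zeta_{ia})$. By dominated convergence this derivative and those in (11) are continuous, so $F$ is $C^1$.

Fix a small $\delta>0$. Karamata's theorem [20] gives

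$$T\,\mathbb E[\xi^2;|\xi|\le\delta]\le L\delta^{2-\alpha}+o(1),\qquad T\,\mathbb E[|\xi|^\gamma;|\xi|>1/\delta]\le L\delta^\gamma+o(1).$$

Split $T\,\mathbb E_\zeta\,\ell_{ia}(\zeta)$ into three ranges.

- For $|\xi|\le\delta$ we have $\ell_{ia}=-2\zeta g+O(\zeta^2)$. Also
$$T\,\mathbb E[\zeta;|\xi|\le\delta]=Tb_T\,\mathbb P(|\xi|>\delta)-T\,\mathbb E[\xi;\delta<|\xi|\le1],$$
which is bounded for fixed $\delta$. The contribution is at most $L_\delta|g|+L\delta^{2-\alpha}+o(1)$ in absolute value.
- For $|\xi|>1/\delta$, (13) bounds the contribution by $L\delta^\gamma+o(1)$.
- In between, $|\ell_{ia}-\log(1+\zeta^2b)|\le L_\delta|g|$. For $|g|\le\delta/8$ this follows by differentiating in $g$, and otherwise from (13). By regular variation, $T$ times the mean of $\log(1+\zeta^2b)$ over this range tends to $\int_{\delta^2}^{\delta^{-2}}\log(1+yb)\,\nu(dy)$, uniformly in $b\le K^2$.

Together with (5), these estimates give

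$$\big|T\,\mathbb E_\zeta\,\ell_{ia}(\zeta)-\kappa b^\gamma\big|\le\varepsilon(\delta)+L_\delta|g|+o(1),\qquad\varepsilon(0+)=0 .$$

The resolvent identity gives $\|\mathbf G^{ia}-\mathbf G\|\le\min(2K,K^2|\zeta_{ia}|)$, whose mean tends to zero. So we may replace $\mathbf G^{ia}$ by $\mathbf G$ in $b$ and $g$. Since $\sum_{i,a}G_{ia}^2\le NK^2$, the average of $|G_{ia}|$ over $(i,a)$ is at most $K/\sqrt T$. Letting $T\to\infty$ and then $\delta\to0$, we obtain

$$\partial_sF=\kappa\,\mathbb E\Big[\Big(\frac1T\sum_iG_{ii}^\gamma\Big)\Big(\frac1T\sum_aG_{aa}^\gamma\Big)\Big]+o(1).$$

**Step 4: Concentration.** Resampling one row of $\mathbf X_s$, or one diagonal field, changes $\mathbf G$ by a matrix of rank at most $2$ and norm at most $2K$. The absolute changes of the diagonal entries therefore sum to at most $4K$.

Replace $t^\gamma$ by $(t+\delta)^\gamma$. This costs at most $\delta^\gamma$, and the new function is $\delta^{\gamma-1}$-Lipschitz. By Efron–Stein,

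$$\mathbb E\Big|\frac1T\sum_aG_{aa}^\gamma-Q\Big|\le2\delta^\gamma+L\delta^{\gamma-1}T^{-1/2}.$$

Take $\delta=T^{-1/2}$. The sum over $i$, divided by $T$, is bounded, so (12) follows.

**Step 5: Choosing the path.** Let $h\ge0$ be bounded and continuous on $[0,\infty)$. By Peano's theorem, the system

$$\dot p=Q(1-t,p,q),\qquad\dot q=h\big(Q(1-t,p,q)\big),\qquad p(0)=q(0)=0$$

has a solution on $[0,1]$. By (11) and (12), the derivative of $F(1-t,p(t),q(t))$ is $\kappa\dot p\dot q+o(1)$. The error does not depend on $h$. Hence

$$F(1,0,0)=\phi(p(1))+\psi(q(1))-\kappa\int_0^1\dot p\dot q\,dt+o(1).\tag{14}$$

First take $h\equiv q_*$. The right side is $\Phi(p(1),q_*)+o(1)$, which is at most $\Phi_*+o(1)$ by Lemma 1(1).

Next take

$$h(p)=\min(p_*q_*/p,\ \bar q),\qquad\bar q=\phi'(0)/\kappa=T^{-1}\sum_iC_{ii}^\gamma .$$

We claim that $\Phi(p,h(p))\ge\Phi_*$ for all $p\ge0$. For $p\ge p_0=p_*q_*/\bar q$ this is Lemma 1(2). For $p<p_0$, note that $\Phi(\cdot,\bar q)$ is nonincreasing because $\phi'\le\kappa\bar q$. So $\Phi(p,\bar q)\ge\Phi(p_0,\bar q)\ge\Phi_*$.

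Applying Jensen's inequality to the concave functions $\phi,\psi$ in (14) now gives

$$F(1,0,0)\ge\int_0^1\Phi(\dot p,h(\dot p))\,dt+o(1)\ge\Phi_*+o(1).\qquad∎$$

#### 3. A Derivation of (3) and (9)

**Bounded nonrandom matrices.** Absorb $w$ into $\mathbf C$. For $|\epsilon|\le1/2$, put $\mathbf C_\epsilon=\sqrt{\mathbf C}(1+\epsilon\mathbf O)^{-1}\sqrt{\mathbf C}$. For positive semidefinite $\mathbf B$,

$$\log\det(1+\epsilon\mathbf O+\sqrt{\mathbf C}\mathbf B\sqrt{\mathbf C})=\log\det(1+\epsilon\mathbf O)+\log\det(1+\mathbf C_\epsilon\mathbf B).$$

Let $f(\epsilon)$ be $T^{-1}$ times the mean of the left side for $\mathbf B=\mathbf X\mathbf A\mathbf X^{\mathrm T}$, minus the same quantity for $\mathbf B=p_*^{1/\gamma}\mathbf S$. Here $p_*$ belongs to $\epsilon=0$.

Mark the objects built from $\mathbf C_\epsilon$ by a superscript. Parts (2) and (1) of Lemma 1 give

$$\Phi_*^\epsilon\le\sup_q\Phi^\epsilon(p_*,q)=\Phi_*+\phi^\epsilon(p_*)-\phi(p_*).$$

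By Proposition 1, $f(\epsilon)\le f(0)+o(1)$ for both signs of $\epsilon$. Since $|f''|\le8N/T$, it follows that $f'(0)=o(1)$.

This is (9) in expectation, with $u$ replaced by the solution $u_N$ of (7) for the mean dressed laws and ratio $N/T$. Fact (F3), applied to the rows of $\mathbf X$, removes the expectation over $\mathbf X$. For fixed $w$, all errors are uniform over matrices of norm at most $K$.

**General matrices.** By this uniformity, the conclusion persists for a bound $K_N$ that tends to infinity slowly enough.

Suppose that all but $k$ entries of $\mathbf S$ exceed $\delta$. By interlacing, the number of eigenvalues of $\mathbf C$ above $K_N$ is at most $k$ plus the number of eigenvalues of $\widehat{\mathbf C}$ above $\delta K_N$. Letting $N\to\infty$ and then $\delta\to0$ shows that this number is $o(N)$ in probability. The same holds for $\mathbf A$.

Truncating the eigenvalues at $K_N$ therefore changes $\sqrt{\mathbf C}$ and $\mathbf A$ by rank $o(N)$. By (F3), this affects neither (9) nor the limiting dressed laws.

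Now condition on $(\mathbf C,\mathbf A)$. By bounded convergence, the conditional mean dressed laws tend to $\rho,\rho'$ in probability. Lemma 1 gives $u_N\to u$. The second term of (9) is Lipschitz in $\log u$, so (9) follows.

Finally, take $\mathbf O=1$. Then the function $m$ of the spectral law of $\mathbf c$ converges at each $w$ to the solution $m(w)$ of (8). Since $m(0+)=0$, (F1) gives the limit $\mu_{\mathbf c}$. Equation (8) is (3) with $z=-1/w$ and $M=-m$. ∎

#### 4. Longer Products

**Corollary 1.** *Let $\mathbf Y=\mathbf B_0\mathbf X_1\mathbf B_1\cdots\mathbf X_k\mathbf B_k$ be a product of real $T\times T$ matrices, with $k\geq 1$ fixed. Let the $\mathbf X_j$ be independent copies of $\mathbf X$, independent of $(\mathbf B_0,\dots,\mathbf B_k)$. Suppose that the laws of the squared singular values of*

$$\mathbf B_0\sqrt{\mathbf S},\qquad\sqrt{\mathbf S}\,\mathbf B_j\sqrt{\mathbf S'}\ \ (0<j<k),\qquad\sqrt{\mathbf S}\,\mathbf B_k$$

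*converge to nonrandom laws $\rho_0,\dots,\rho_k\ne\delta_0$. Then the spectral law of $\mathbf Y\mathbf Y^{\mathrm T}$ converges to the law with*

$$n(y)=\left(\frac y{\Gamma(1+\gamma)}\right)^{k/\gamma}\prod_{j=0}^kn_{\rho_j}(y),\qquad0<y<\min_j(1-\rho_j\{0\}).$$

*Proof.* Write $\mathbf Y=\mathbf B_0\mathbf X_1\mathbf Y'$. Apply Theorem 1 with $\mathbf C=\mathbf B_0^{\mathrm T}\mathbf B_0$ and $\mathbf A=\mathbf Y'\mathbf Y'^{\mathrm T}$. For $k=1$ this is the claim. For $k>1$, the dressed law of $\mathbf A$ comes from the shorter product $\sqrt{\mathbf S}\mathbf Y'$, whose first factor is $\sqrt{\mathbf S}\mathbf B_1$. Induction completes the proof. ∎

### C. When the FRV Calculus Gives the Right Answer

#### 1. The Criterion

In this subsection, $\mathbf C$ and $\mathbf A$ are nonrandom and uniformly bounded in norm, with spectral laws converging to $\mu_{\mathbf C},\mu_{\mathbf A}\ne\delta_0$.

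The derivation of (2) in [1] applies the multiplication law (4) twice. Repeating it with the limiting law $\mu_{\rm white}$ of $\mathbf X\mathbf X^{\mathrm T}$ in place of the Marčenko–Pastur law gives a prediction $\mu_{\rm free}$:

$$n_{\rm free}(m)=\frac m{1-m}\,\frac{rm}{1-rm}\,n_{\rm white}(m)\,n_{\mu_{\mathbf A}}(rm)\,n_{\mu_{\mathbf C}}(m).$$

Theorem 1 gives $n_{\rm white}$ as the right side of (8) with $\rho=\rho'=\sigma$. By (4), $\mu_{\rm free}$ therefore solves (8) with inputs $\mu_{\mathbf C}\boxtimes\sigma$ and $\mu_{\mathbf A}\boxtimes\sigma$.

Let $\mu_{\rm diag}$ be the limit obtained when $\mathbf C,\mathbf A$ are replaced by diagonal matrices with the same eigenvalues. It solves (8) with inputs $\mu_{\mathbf C}\circledast\sigma$ and $\mu_{\mathbf A}\circledast\sigma$, where $\circledast$ denotes the law of a product of independent variables.

Call a bounded sequence of symmetric $N\times N$ matrices $\mathbf B$ *flat* if, for every integer $k\ge1$,

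$$\frac1N\sum_{i,j}\Big((\mathbf B^k)_{ij}-\delta_{ij}\frac1N\operatorname{Tr}\mathbf B^k\Big)^4\to0.\tag{15}$$

**Theorem 2.** *Let $\mathbf X$ be as in Theorem 1. Let $\mathbf C,\mathbf A$ be nonrandom, positive semidefinite and uniformly bounded, with limiting spectral laws other than $\delta_0$.*

*(a) The spectral law of $\mathbf c$ converges to $\mu_{\rm free}$ if and only if both $\mathbf C$ and $\mathbf A$ are flat.*

*(b) Along any subsequence on which the dressed laws converge, and for every $w>0$,*

$$V_{\mu_{\rm diag}}(w)\le V_{\mu_{\mathbf c}}(w)\le V_{\mu_{\rm free}}(w).\tag{16}$$

Again we add some comments.

- The criterion does not depend on $\alpha$ or $r$.
- A failure of flatness in $\mathbf C$ can never be compensated by one in $\mathbf A$.
- Both bounds in (16) are attained. Diagonal matrices give the lower one. Matrices with Haar-distributed eigenvectors are almost surely flat and give the upper one.

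The proof reduces to a statement about one dressed matrix.

**Proposition 2.** *Let $\mathbf B$ be nonrandom with $0\le\mathbf B\le K$. Suppose its spectral law converges to $\mu\ne\delta_0$ and its dressed law converges to $\rho$. Then*

$$V_{\mu\circledast\sigma}\le V_\rho\le V_{\mu\boxtimes\sigma}.\tag{17}$$

*If $\mathbf B$ is flat, then $\rho=\mu\boxtimes\sigma$. Conversely, if $V_\rho=V_{\mu\boxtimes\sigma}$ on a nonempty open interval, then $\mathbf B$ is flat.*

#### 2. A Derivation of Proposition 2

For diagonal $\mathbf D\ge0$, put $\mathbf G=\sqrt{\mathbf B}(1+\sqrt{\mathbf B}\mathbf D\sqrt{\mathbf B})^{-1}\sqrt{\mathbf B}$. Then $0\le\mathbf G\le K$.

**Step 1: The lower bound.** The mixed derivatives of $\log\det(1+\mathbf D\mathbf B)$ in $D_i,D_j$ equal $-G_{ij}^2\le0$. Let $f(s,t)$ be its value when $D_1=\dots=D_k=s$ and $D_{k+1}=t$, with the other entries fixed. Then

$$f(s,t)+f(t,s)\ge f(s,s)+f(t,t).$$

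Average over i.i.d. $s,t$ and induct on $k$. This gives

$$\mathbb E\log\det(1+u\mathbf S\mathbf B)\ge\mathbb E\log\det(1+uS\mathbf B),$$

with a scalar $S$ on the right. The first inequality in (17) follows.

**Step 2: The coherent potential.** Fix $u>0$. Define $y,\omega,\eta,g$ by

$$y=m_{\mu\boxtimes\sigma}(u)=m_\mu(\omega)=m_\sigma(\eta),\qquad g=\frac y\omega=\int\frac{\lambda\,d\mu}{1+\omega\lambda}.$$

By (4), $u=\omega\eta(1-y)/y$. Integrating $y\,d\log u$ from $y=0$ gives

$$V_{\mu\boxtimes\sigma}(u)=V_\mu(\omega)+V_\sigma(\eta)+\log(1-y).\tag{18}$$

Put

$$e=1+(uS-\omega)g=(1-y)(1+\eta S),\qquad\theta=\frac{uS-\omega}e=\frac{1-1/e}g .$$

Then $\mathbb E[1/e]=1$. So $\theta$ is bounded, nonconstant and has mean zero.

**Step 3: An exact formula for the defect.** Give each site an independent exponential clock of rate one. Let $D_i=\omega$ before its clock rings and $D_i=uS_i$ afterwards. Let $I(t)$ be the set of sites that have not rung by time $t$. Let $\boldsymbol\Delta(t)$ be the restriction of $\mathbf G-g$ to $I(t)\times I(t)$, so that $\|\boldsymbol\Delta\|\le K$.

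When site $k$ rings, $\det(1+\mathbf D\mathbf B)$ is multiplied by

$$1+(uS_k-\omega)G_{kk}=e\,(1+\theta\Delta_{kk}).$$

Here $e,\theta$ are evaluated at $S_k$, which is independent of the past. Put $\chi(d)=-\mathbb E\log(1+\theta d)$. Summing over the rings and using (18), we find

$$V_{\mu\boxtimes\sigma}(u)-V_\rho(u)=\lim_{N\to\infty}\int_0^\infty\frac1N\,\mathbb E\sum_{k\in I(t)}\chi(\Delta_{kk}(t))\,dt.\tag{19}$$

For $k\in I(t)$ we have $D_k=\omega$, so the rank-one formula gives $0\le G_{kk}\le K/(1+\omega K)$. On the corresponding compact range of $d=G_{kk}-g$,

$$\frac1{(1+\omega K)\,e}\le1+\theta d\le L .$$

Since $\log e$ is integrable, $\chi$ is continuous on this range. It is positive for $d\ne0$ by Jensen's inequality, and $\chi(d)\sim d^2\,\mathbb E\theta^2/2$ near zero. Therefore

$$l\,d^2\le\chi(d)\le L\,d^2.\tag{20}$$

In particular, (19) proves the second inequality in (17).

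**Step 4: Evolution of the defect.** Put

$$U_2=\sum_i\Delta_{ii}^2,\qquad U_4=\sum_{i,j}\Delta_{ij}^4,\qquad\bar U_j(t)=N^{-1}\mathbb E\,U_j(t).$$

We claim that

$$|\bar U_2'|+|\bar U_4'|\le L,\qquad(\bar U_2+\bar U_4)'\le L(\bar U_2+\bar U_4),\qquad\bar U_2'\ge l\,\bar U_4-L\,\bar U_2.\tag{21}$$

Let $\boldsymbol\Delta_0$ be $\boldsymbol\Delta$ with its diagonal erased, and let $b$ be its $k$-th column. When $k$ rings, $\boldsymbol\Delta$ is replaced by

$$\boldsymbol\Delta-\theta_kbb^{\mathrm T},\qquad\theta_k=\frac\theta{1+\theta\Delta_{kk}},$$

and then row and column $k$ are deleted. Both the old and the new $\mathbf G$ lie between $0$ and $K$, so $|\theta_k|\,|b|^2\le K$.

The deletion lowers $U_2$ by $\Delta_{kk}^2$ and lowers $U_4$ by at most $L$. The rank-one update produces the changes

$$\delta U_2=-2\theta_k\,b^{\mathrm T}\mathbf E_2b+\theta_k^2\sum_ib_i^4,\qquad\delta U_4=-4\theta_k\,b^{\mathrm T}\mathbf E_4b+O\Big(\theta_k^2\sum_ib_i^4\Big).$$

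Here $\mathbf E_2$ is the diagonal part of $\boldsymbol\Delta$, and $(\mathbf E_4)_{ij}=\Delta_{ij}^3$. For the remainder we used $\theta_k^2\sum_i b_i^4\le K^2$ and $\sum_{i,j}\Delta_{ij}^2b_i^2b_j^2\le K^2\sum_i b_i^4$. The latter holds because the norm of an entrywise product is at most the product of the norms. For the same reason $\|\mathbf E_4\|\le K^3$. Every jump is thus bounded, which gives the first inequality in (21).

Call $k$ *regular* if $|\Delta_{kk}|\,\|\theta\|_\infty\le1/2$. If $k$ is not regular, then $|\Delta_{kk}|$ is bounded below. Its jumps, and also $\sum_i\Delta_{ik}^4$, are then at most $L\Delta_{kk}^2$ in absolute value.

If $k$ is regular, averaging over $S_k$ and using $\mathbb E\theta=0$ gives

$$|\mathbb E\theta_k|\le L|\Delta_{kk}|,\qquad l\le\mathbb E\theta_k^2\le L .$$

The mean linear terms, summed over regular $k$, are therefore bounded by

$$L\sum_k|\Delta_{kk}|\,\big|(\boldsymbol\Delta_0\mathbf E_j\boldsymbol\Delta_0)_{kk}\big|\le L\,U_2^{1/2}\,\|\mathbf E_j\|_{\rm HS}.$$

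This is at most $LU_2$ for $j=2$, and at most $L(U_2U_4)^{1/2}$ for $j=4$. The mean quadratic terms $\mathbb E\theta_k^2\sum_i b_i^4$, summed over regular $k$, lie between $lU_4-LU_2$ and $LU_4$. These bounds give the other two inequalities in (21).

**Step 5: Equality.** Suppose $\bar U_4(0)\to0$. Then $\bar U_2(0)\to0$ by Cauchy–Schwarz. Gronwall's lemma and (21) give $\bar U_2(t)\to0$ for each $t$. Since $\bar U_2(t)\le K^2\exp(-t)$, the limit in (19) is zero.

Conversely, suppose the limit in (19) is zero. By (20), $\int_0^\infty\bar U_2\,dt\to0$. Since $\bar U_2$ is uniformly Lipschitz, $\sup_t\bar U_2\to0$. Integrating the last inequality in (21) gives $\int_0^1\bar U_4\,dt\to0$. The Lipschitz bound then gives $\bar U_4(0)\to0$.

To restate this, define a seminorm on $C[0,K]$ by

$$\|f\|_*=\limsup_N\Big[\frac1N\sum_{i,j}\Big(f(\mathbf B)_{ij}-\delta_{ij}\int f\,d\mu\Big)^4\Big]^{1/4}\le2\|f\|_\infty .$$

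We have proved that $V_\rho(u)=V_{\mu\boxtimes\sigma}(u)$ if and only if $\|f_\omega\|_*=0$, where $f_\omega(\lambda)=\lambda/(1+\omega\lambda)$.

By the Weierstrass theorem, flatness means that $\|\cdot\|_*$ vanishes identically. So flatness gives equality for every $u$, and hence $\rho=\mu\boxtimes\sigma$.

Equality on an interval of $u$ gives $\|f_\omega\|_*=0$ on an interval of $\omega$. These functions and the constants span a dense subspace of $C[0,K]$, because a signed measure annihilating them has zero Stieltjes transform. Hence $\mathbf B$ is flat. ∎

#### 3. A Derivation of Theorem 2

We first check that the comparison laws are admissible. The law $\mu\circledast\sigma$ is a mixture of dilations of $\sigma$. For $\mu\boxtimes\sigma$, write

$$y^{1/\gamma}n_{\mu\boxtimes\sigma}(y)=y^{1/\gamma}n_\sigma(y)\cdot\frac{y\,n_\mu(y)}{1-y}.$$

The first factor is nonincreasing. The second is the mean of $\lambda$ under the law proportional to $d\mu/(1+\omega\lambda)$, where $\omega=m_\mu^{-1}(y)$. It too is nonincreasing.

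Now compare two admissible pairs with $V_\rho\le V_{\tilde\rho}<\infty$ and $V_{\rho'}\le V_{\tilde\rho'}<\infty$. Let $q=p_*q_*/\tilde p_*$. By Lemma 1,

$$\Phi_*\le\Phi(\tilde p_*,q)\le\tilde\Phi(\tilde p_*,q)-(\tilde\phi-\phi)(\tilde p_*)\le\tilde\Phi_*-(\tilde\phi-\phi)(\tilde p_*).$$

The same argument applies with the two variables exchanged. Hence

$$\tilde\Phi_*-\Phi_*\ge\max\big\{r(V_{\tilde\rho}-V_\rho)(\tilde u),\ (V_{\tilde\rho'}-V_{\rho'})(\tilde v)\big\}\ge0.\tag{22}$$

By Lemma 1(3), $\Phi_*/r$ is the transform $V(w)$ of the law that solves (8). So (17) and (22) prove part (b).

If $\mathbf C$ and $\mathbf A$ are flat, Proposition 2 identifies every subsequential limit of their dressed laws as $\mu_{\mathbf C}\boxtimes\sigma$ and $\mu_{\mathbf A}\boxtimes\sigma$. Theorem 1 then gives convergence to $\mu_{\rm free}$.

Conversely, suppose the limit is $\mu_{\rm free}$. From any subsequence, extract a further one on which the dressed laws converge. By (17) their limits differ from $\delta_0$, so Theorem 1 applies. Use (22) with the free convolutions as the larger pair. Its left side vanishes for every $w$, and $\tilde u,\tilde v$ sweep out intervals as $w$ varies. By Proposition 2, both matrices are flat along the extracted subsequence. The original subsequence was arbitrary, so both are flat. ∎

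## III. Examples

### A. Industrial Sectors

Let $\mathbf C$ consist of identical $d\times d$ diagonal blocks $\mathbf C_0\ne0$, with $d$ fixed. By the law of large numbers, its limiting dressed law is the mean spectral law of the $d\times d$ matrix $\widehat{\mathbf C}_0$. The matrix $\mathbf C$ is flat only if $\mathbf C_0$ is a multiple of the identity.

For perfectly correlated sectors, all entries of $\mathbf C_0$ equal one. Its only nonzero dressed eigenvalue is $S_1+\dots+S_d$, which has the law of $d^{1/\gamma}S$. A diagonal block with the same eigenvalues gives $dS$ instead.

By (3), for any $\mathbf A$ covered by Theorem 1, the two limiting spectra of $\mathbf c$ differ by the dilation $d^{2/\alpha-1}$. For Gaussian noise they coincide.

### B. An Exponentially Decaying Auto-Correlation

Let $A_{ab}=\varrho^{|a-b|}$ with $\varrho=\exp(-1/\tau)$, as in [1]. This is the covariance matrix of a Gaussian autoregression of order one.

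Switch on the entries of $v\mathbf S$ in temporal order. The $a$-th multiplies the determinant by $1+vS_aZ_a$. Here $Z_a$ is the conditional variance of the autoregression at time $a$, given observations at times $b<a$ with noise variances $1/(vS_b)$. Thus $Z_1=1$ and

$$Z_{a+1}=1-\varrho^2+\frac{\varrho^2Z_a}{1+vS_aZ_a}.$$

These random maps contract $[0,1]$ by the factor $\varrho^2$, so $Z_a$ converges in law to a unique stationary $Z$. By par. II A 2, the dressed law converges, and

$$V_{\widehat{\mathbf A}}(v)=\mathbb E\log(1+vSZ),\tag{23}$$

with $S$ independent of $Z$.

Equations (3) and (23) give the spectrum for any $\mathbf C$ covered by Theorem 1. For $k=1$, the expression in (15) tends to $2\varrho^4/(1-\varrho^4)>0$. The FRV prediction therefore fails for every $\tau>0$ and every $\mathbf C$ covered by Theorem 2.

### C. Exponential Weighting

In the double-scaling limit of [1], the exponentially weighted moving average replaces $\mathbf A$ by $\sqrt{\mathbf A}\mathbf W\sqrt{\mathbf A}$. The matrix $\mathbf W$ is diagonal, with

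$$W_{aa}=\varpi(a/T)+o(1),\qquad\varpi(t)=\frac{\beta\exp(-\beta t)}{1-\exp(-\beta)},\qquad\beta>0.$$

Take $\mathbf A$ as in subsection III B. Then the limiting dressed law $\rho'$ of the new temporal matrix satisfies

$$m_{\rho'}(v)=\int_0^1m_{\widehat{\mathbf A}}(v\varpi(t))\,dt=\frac{V_{\widehat{\mathbf A}}(v\varpi(0))-V_{\widehat{\mathbf A}}(v\varpi(1))}\beta.\tag{24}$$

To see this, cut time into $k$ consecutive blocks of nearly equal length, and let $\mathbf A'$ be the block-diagonal part of $\mathbf A$. The Powers–Størmer inequality gives

$$\|\sqrt{\mathbf A}-\sqrt{\mathbf A'}\|_{\rm HS}^2\le\operatorname{Tr}|\mathbf A-\mathbf A'|=O(k).$$

So the difference of square roots is a matrix of rank $o(T)$ plus one of norm $o(1)$. Also, $\mathbf W$ is within $O(1/k)$ in norm of a matrix that is constant on each block.

Perturbations of small relative rank or small norm change the dressed law little, since all but a small fraction of the $S_a$ are bounded. Each block contributes a dilation of the law (23). Letting $T\to\infty$ and then $k\to\infty$ proves (24).

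The case $\varrho=0$, where $Z=1$, is pure exponential weighting. Since $\varpi$ is not constant, $\mathbf W$ is not flat, and the FRV prediction fails there too.

## IV. Conclusions

For independent shocks with tail index $0<\alpha<2$, the Gaussian equation (2) has the exact counterpart (3), provided the dressed spectra have nontrivial limits. The factor $rM$ acquires a fractional power, and each correlation matrix is replaced by its dressed version. The same rule governs products of any fixed length.

For bounded nonrandom matrices with nontrivial limiting spectra, the ordinary FRV calculation is valid precisely under the flatness condition (15). This excludes both temporal models solved in [1], while (3) covers them.

The proofs use the positivity of $\mathbf C$ and $\mathbf A$. They do not cover the symmetrized time-lagged estimator of [1], whose temporal matrix is indefinite, and they say nothing about isolated eigenvalues.
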